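# The energy floor of exploration for systems with non-stochastic disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much input energy is needed before data from a linear system with energy-bounded disturbances guarantee any bound at all on its parameters. The system is controllable, fully measured and initially at rest, and the experiment length is free. The model may be used to design the input, but the estimate is computed from the data alone. For feedback experiments we determine this floor exactly. For stable systems it is a generalized eigenvalue of two Gramians times the disturbance energy. Modes on or outside the unit circle enter one at a time, through their left eigenvectors. Below the floor, an explicit linear disturbance confines the state to a hyperplane. For stable systems of order $n$, open-loop inputs raise the floor by a factor of at most $n$. This factor is sharp, and no such bound holds for unstable systems. Finally, for $n\ge3$, no number of sinusoids depending only on $n$ is always optimal for long multi-sine experiments, in contrast to stochastic experiment design.

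## 1 Introduction

Experiment design seeks the cheapest input that yields a model of prescribed quality [2,3]. In the classical theory for stochastic disturbances, the cost vanishes as the required precision is relaxed.

Venkatasubramanian, Köhler, Cannon and Allgöwer [1] study this problem when only the energy of the disturbance is bounded. They compute multi-sine inputs for which Fogel's set of non-falsified parameters [4] lies in a prescribed ellipsoid. In this setting the disturbance also enters the regressors, where it can undo the work of the input. This raises a question: what remains of the cost when the prescribed ellipsoid grows without limit? We call this quantity the *energy floor*.

Existing results mainly give sufficient conditions for excitation. Robust versions of the fundamental lemma bound the smallest singular value of the data matrix from below [5–7]. The online scheme in [8] enlarges the input until a prescribed singular value is reached. For the related task of data-driven stabilization, [9] determines the best noise tolerance up to constants, under spectral assumptions. To our knowledge, the exact energy at which excitation can first be guaranteed has not been determined.

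In this paper, we show that the floor for model-based feedback experiments is $\gamma_{\rm w}/\kappa^2$ for every controllable system, stable or not (Theorem 6). Here $\gamma_{\rm w}$ bounds the disturbance energy, and $\kappa$ is explicit. For stable systems, with Gramians $W_{\rm u}$ of the input and $W_{\rm w}$ of the disturbance, the feedback and open-loop floors satisfy
$$\gamma_{\rm w}\lambda_{\max}(W_{\rm u}^{-1}W_{\rm w})=E_{\rm fb}\le E_{\rm ol}\le\gamma_{\rm w}\operatorname{tr}(W_{\rm u}^{-1}W_{\rm w}).$$
The upper bound comes from a closed-form multi-sine design, which applies to any prescribed accuracy if the experiment is long enough (Theorem 11). We also find the largest possible benefit of feedback (Theorem 12), and show that the classical bound on the number of sinusoids fails (Theorem 13).

Section 2 states the problem, and Section 3 recalls the non-falsified set. Section 4 contains the results, and Section 5 gives examples. The longer proofs are in the appendices.

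## 2 Problem statement

**Notation:** We write $(\cdot)^{\mathsf H}$ for the conjugate transpose, $(\cdot)^\dagger$ for the pseudoinverse and $\mathrm j$ for the imaginary unit. Unmarked norms are Euclidean or spectral. The shift matrix $J$ satisfies $Je_i=e_{i+1}$ for $i<n$ and $Je_n=0$.

### 2.1 Setting

The system is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\tag{1}$$
with measured state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$. The experiment lasts $T$ steps.

**Assumption 1.** The disturbance satisfies $\sum_{k=0}^{T-1}\|w_k\|^2\le\gamma_{\rm w}$ for a known $\gamma_{\rm w}>0$. We call such a disturbance *admissible*.

**Assumption 2.** The pair $(A,B)$ is controllable.

Both assumptions hold throughout. Stability is assumed only where stated. Let $n_\phi=n+m$, $\phi_k=[x_k^\top\ u_k^\top]^\top$, $\Phi=[\phi_0,\dots,\phi_{T-1}]$ and $\theta_{\rm tr}=\operatorname{vec}([A,B])$.

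**Exploration goal:** Given $D_{\rm des}\succ0$, we require for every admissible disturbance that $\Phi$ has full row rank, so that the least-squares estimate $\hat\theta_T$ is defined, and that
$$(\theta_{\rm tr}-\hat\theta_T)^\top(D_{\rm des}\otimes I_n)(\theta_{\rm tr}-\hat\theta_T)\le1.\tag{2}$$
This is the goal of [1].

### 2.2 Exploration strategies

A *feedback strategy* fixes $T$ and chooses $u_k$ as a function of $x_0,\dots,x_k$. Its energy is the supremum of $\sum_k\|u_k\|^2$ over admissible disturbances. The floor $E_{\rm fb}$ is the infimum of the energy over all feedback strategies that achieve the goal for *some* $D_{\rm des}\succ0$. The floor $E_{\rm ol}$ is the same infimum over open-loop sequences.

A *multi-sine* is a finite list of spectral lines $(z_l,\bar u_l)$, closed under conjugation, with distinct $z_l$ on the unit circle and $\bar u_l\in\mathbb C^m$. It generates the input
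$$u_k=T^{-1/2}\sum_l\bar u_lz_l^k,\qquad k=0,\dots,T-1.\tag{3}$$
A conjugate pair of lines, or a line at $\pm1$, counts as one sinusoid. Real amplitudes give sums of cosines, as in [1]. As $T\to\infty$, the energy of (3) tends to $\sum_l\|\bar u_l\|^2$, which we call the energy of the multi-sine.

Let $E_L$ be the infimum of this energy over multi-sines with at most $L$ sinusoids that, for some $D_{\rm des}\succ0$, achieve the goal for all large $T$. With $E_\infty=\inf_LE_L$, we have
$$E_{\rm fb}\le E_{\rm ol}\le E_\infty\le E_L.$$
By scaling, all these floors are proportional to $\gamma_{\rm w}$.

**Remark 1.** As in [1], model knowledge enters the design but not the estimate. We let the strategy depend on $(A,B)$, so our lower bounds hold under any prior knowledge. The upper bounds persist under sufficiently small prior uncertainty (Remark 7).

## 3 Preliminaries on the non-falsified set

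Let $\mathbf\Theta_T$ be the set of parameters that explain the data with an admissible disturbance.

**Lemma 2** ([4], see also [1])**.** *If $\Phi$ has full row rank, then*
$$\mathbf\Theta_T=\{\theta:(\theta-\hat\theta_T)^\top(\Phi\Phi^\top\otimes I_n)(\theta-\hat\theta_T)\le G\},$$
*where $G\le\gamma_{\rm w}$ is $\gamma_{\rm w}$ minus the energy of the least-squares residual.*

Since $\theta_{\rm tr}\in\mathbf\Theta_T$, the goal is achieved if every admissible disturbance gives
$$\Phi\Phi^\top\succeq\gamma_{\rm w}D_{\rm des}.\tag{4}$$
Conversely, it fails for every $D_{\rm des}$ if some admissible disturbance and some $v\ne0$ give
$$v^\top x_k=0,\qquad k=0,\dots,T-1.\tag{5}$$
In that case $(A+\eta v^\top,B)$ is non-falsified for every $\eta\in\mathbb R^n$.

All our upper bounds establish (4), and all our lower bounds establish (5). The results therefore remain valid if (2) is required of every $\theta\in\mathbf\Theta_T$.

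## 4 The energy floor

Section 4.1 defines the gain $\kappa$. Section 4.2 constructs a disturbance with this gain that enforces (5), and Section 4.3 gives a matching feedback strategy. Sections 4.4–4.6 treat open-loop inputs.

### 4.1 The cancellation gain

Let the columns of $S$ be an orthonormal basis of a nonzero $A^\top$-invariant subspace. Put $A_S=S^\top AS$ and $B_S=S^\top B$. Then $S^\top A=A_SS^\top$, and $(A_S,B_S)$ is controllable. For $c\ge0$, let $\Sigma_c=c^2I-BB^\top$.

*Stable modes:* Let $S$ span $\mathcal S=\{v:(A^\top)^kv\to0\}$, with $S=I$ if $A$ is Schur stable. Define $W_{\rm u},W_{\rm w}\succ0$ by
$$W_{\rm u}=A_SW_{\rm u}A_S^\top+B_SB_S^\top,\qquad W_{\rm w}=A_SW_{\rm w}A_S^\top+I,$$
and set
$$\kappa_{\rm s}^2=\lambda_{\min}(W_{\rm w}^{-1}W_{\rm u})=\min_{0\ne v\in\mathcal S}\frac{\sum_{k\ge0}\|B^\top(A^\top)^kv\|^2}{\sum_{k\ge0}\|(A^\top)^kv\|^2}.\tag{6}$$
If $\mathcal S=\{0\}$, set $\kappa_{\rm s}=\infty$.

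*Remaining modes:* Let $\mathcal E$ be the set of pairs $(\lambda,\xi)$ with $A^\top\xi=\lambda\xi$, $|\lambda|\ge1$ and $\|\xi\|=1$, where $\xi$ is real if $\lambda$ is real. Put $\rho_\lambda=0$ for real $\lambda$, and $\rho_\lambda=(|\lambda|^2-1)/|\lambda^2-1|\in[0,1)$ otherwise. Let $\kappa(\lambda,\xi)$ be the solution $c>0$ of
$$\xi^{\mathsf H}\Sigma_c\xi-\rho_\lambda|\xi^\top\Sigma_c\xi|=0.\tag{7}$$
The left side is negative at $c=0$ by controllability. It increases in $c^2$ with slope at least $1-\rho_\lambda$. Hence the solution exists, is unique and depends continuously on $\xi$. If $\lambda$ is real or $|\lambda|=1$, it equals $\|B^\top\xi\|$.

The *cancellation gain* is
$$\kappa=\min\Big\{\kappa_{\rm s},\ \min_{(\lambda,\xi)\in\mathcal E}\kappa(\lambda,\xi)\Big\}\in(0,\infty),\tag{8}$$
where an empty minimum is $\infty$.

### 4.2 A disturbance that cancels the excitation

Each candidate in (8) corresponds to a singular solution of a Lyapunov equation.

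**Lemma 3.** *There exist $S$ as in Section 4.1 and a singular matrix $Z\succeq0$ such that*
$$A_SZA_S^\top+B_SB_S^\top=Z+\kappa^2I.$$
*If $A$ is Schur stable, one may take $S=I$ and $Z=W_{\rm u}-\kappa^2W_{\rm w}$.*

Appendix A contains the proof. Such a solution yields a causal disturbance that works against every input.

**Proposition 4.** *Let $c>0$ and $Z\succeq0$ satisfy $A_SZA_S^\top+B_SB_S^\top\preceq Z+c^2I$. Let*
$$w_k=-c^2S(Z+c^2I)^{-1}S^\top(Ax_k+Bu_k).\tag{9}$$
*Then, for all inputs and all $k$,*
$$S^\top x_k\in\operatorname{im}Z,\qquad\sum_{i=0}^k\|w_i\|^2\le c^2\sum_{i=0}^k\|u_i\|^2.$$

**Proof.** Put $H=Z+c^2I$, $y_k=S^\top x_k$ and $r_k=A_Sy_k+B_Su_k$. Then $w_k=-c^2SH^{-1}r_k$ and $y_{k+1}=ZH^{-1}r_k\in\operatorname{im}Z$. Therefore
$$y_{k+1}^\top Z^\dagger y_{k+1}+c^{-2}\|w_k\|^2=r_k^\top H^{-1}r_k.$$
Let $F=[A_SZ^{1/2},\,B_S]$. The hypothesis reads $FF^\top\preceq H$, so $F^\top H^{-1}F\preceq I$. Since $y_k\in\operatorname{im}Z$, the vector $r_k$ is the image under $F$ of the pair $((Z^{1/2})^\dagger y_k,\,u_k)$. Thus
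$$r_k^\top H^{-1}r_k\le y_k^\top Z^\dagger y_k+\|u_k\|^2.$$
Summing over time with $y_0=0$ proves the claim. $\square$

The disturbance (9) is a constant linear function of $\phi_k$. If $Z$ is singular, the data are therefore noise-free data of an uncontrollable system, and no residual reveals the cancellation.

### 4.3 Exploration with feedback

A disturbance with gain below $\kappa$ cannot keep the regressors near any hyperplane. Write $\mathbf u$ and $\mathbf w$ for the stacked inputs and disturbances at times $t,\dots,t+N-1$.

**Lemma 5.** *Let $0<c<\kappa$. There are $N$ and $C$ with the following property. For each unit vector $v\in\mathbb R^{n_\phi}$, there are vectors $a,f,g,p$ with $\|a\|_1\le C$, $\|g\|=1$ and $\|p\|\le1/c$ such that every trajectory of (1) satisfies, for all $t$,*
$$\sum_{k=0}^{N-1}a_kv^\top\phi_{t+k}=f^\top x_t+g^\top\mathbf u+p^\top\mathbf w.\tag{10}$$

Appendix B contains the proof. Algorithm 1 applies the probes $g$ with small amplitude. Each probe either reveals a new direction or forces the disturbance to spend energy.

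**Algorithm 1** (Exploration near the floor)

1. Fix $c\in(0,\kappa)$ and an integer $M\ge1$. Take $N,C$ from Lemma 5.
2. Set $\delta_0=c^{-1}\sqrt{\gamma_{\rm w}/M}$, $\delta=(1+1/M)\delta_0$ and $\epsilon=\delta_0/(CM)$.
3. Divide the horizon $T=N(M+n_\phi)$ into blocks of length $N$. Start with an empty list of regressors.
4. In the block starting at time $t$, apply zero input if the list has $n_\phi$ members. Otherwise:
   - choose a unit vector $v$ orthogonal to the list, with $f,g$ from Lemma 5;
   - apply $\mathbf u=s\delta g$, where $s\in\{-1,1\}$ satisfies $sf^\top x_t\ge0$;
   - if some regressor in the block has $|v^\top\phi_k|\ge\epsilon$, add one such regressor to the list.

**Theorem 6.** *Under Assumptions 1 and 2,*
$$E_{\rm fb}=\gamma_{\rm w}/\kappa^2.$$
*Moreover, every feedback strategy with energy at most $\gamma_{\rm w}/\kappa^2$ admits an admissible disturbance for which (5) holds.*

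**Proof.** *Part I: lower bound.* Let the strategy have energy $E\le\gamma_{\rm w}/\kappa^2$. Apply (9) with $c=\kappa$ and with $S,Z$ from Lemma 3.

Suppose that $w_0,\dots,w_{k-1}$, continued by zeros, is admissible. By causality, $\sum_{i\le k}\|u_i\|^2\le E$. Proposition 4 then gives $\sum_{i\le k}\|w_i\|^2\le\gamma_{\rm w}$. By induction, the whole disturbance is admissible. Any nonzero $v\in S\ker Z$ satisfies (5).

*Part II: upper bound.* Run Algorithm 1. Suppose that a block applies a probe but adds no regressor. Multiplying (10) by $s$ gives
$$C\epsilon>\delta-\|\mathbf w\|/c,$$
so $\|\mathbf w\|^2>c^2\delta_0^2=\gamma_{\rm w}/M$. This happens in fewer than $M$ blocks. Hence the list reaches $n_\phi$ members.

Each member has distance at least $\epsilon$ from the span of its predecessors. The square matrix formed by the list thus has determinant at least $\epsilon^{n_\phi}$ in modulus. Since $T$ is fixed and the inputs are bounded, its norm is at most a constant $C_\phi$ for all admissible disturbances. Its smallest singular value is then at least $\epsilon^{n_\phi}/C_\phi^{n_\phi-1}$. This gives (4) for a fixed $D_{\rm des}\succ0$.

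The energy is at most
$$(M+n_\phi)\delta^2=(1+n_\phi/M)(1+1/M)^2\,\gamma_{\rm w}/c^2.$$
Letting $M\to\infty$ and $c\to\kappa$ completes the proof. $\square$

**Remark 7** (Prior uncertainty)**.** Design Algorithm 1 for a budget slightly larger than $\gamma_{\rm w}$. Its inputs are bounded for all measurements, so $\Phi$ is uniformly bounded for all nearby systems. A small parameter error $\Delta$ then acts as an additional disturbance $\Delta\phi_k$ of small energy. Hence (4) holds on a neighbourhood of the design model. The same argument applies to the inputs of Theorem 11 at any fixed, large $T$.

**Remark 8** (Partial goals)**.** Let $A$ be Schur stable and $E<\gamma_{\rm w}/\kappa^2$. Choose $c>\kappa$ with $c^2E\le\gamma_{\rm w}$. The matrix $Z$ of Lemma 3 satisfies the hypothesis of Proposition 4 strictly, and so does $OZO^\top$ for orthogonal $O$ near $I$. Given $d\ne0$, we can therefore arrange (5) with $v^\top d\ne0$. The data then place no restriction on $Ad$. Below the floor, they cannot be guaranteed to bound even one chosen entry of $A$.

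### 4.4 Exploration with multi-sines

In this subsection $A$ is Schur stable. For $|z|=1$, let
$$R(z)=(zI-A)^{-1},\qquad V(z)=\begin{bmatrix}R(z)B\\I_m\end{bmatrix},\qquad Y(z)=\begin{bmatrix}R(z)\\0\end{bmatrix}.$$
The next lemma, proved in Appendix C, accounts for the transients.

**Lemma 9.** *Suppose that a multi-sine satisfies*
$$\sum_l\big|v^\top\big(V(z_l)\bar u_l+Y(z_l)\bar w_l\big)\big|^2>\gamma_{\rm w}v^\top D_{\rm des}v\tag{11}$$
*for all real $v\ne0$ and all complex $\bar w_l$ with $\sum_l\|\bar w_l\|^2\le\gamma_{\rm w}$. Then, for all large $T$, every admissible disturbance gives (4).*

We place the lines at the nodes of a quadrature rule that reproduces both Gramians. Let $\chi(s)=\det(sI-A)$ and $\Pi=\operatorname{diag}(W_{\rm u},I_m)$.

**Lemma 10.** *The polynomial $\psi(s)=s\chi(s)+s^n\chi(1/s)$ has $n+1$ distinct roots $\zeta_i$ on the unit circle, which form $\lceil(n+1)/2\rceil$ sinusoids. The weights $\nu_i=\chi(\zeta_i)/\psi'(\zeta_i)$ are positive, sum to one, and satisfy*
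$$\sum_i\nu_iV(\zeta_i)V(\zeta_i)^{\mathsf H}=\Pi,\qquad\sum_i\nu_iY(\zeta_i)Y(\zeta_i)^{\mathsf H}=\operatorname{diag}(W_{\rm w},0).$$

This is an instance of rational Szegő quadrature [16]. Appendix D gives a direct proof.

**Theorem 11.** *Let $A$ be Schur stable, $D_{\rm des}\succ0$ and $\gamma>\gamma_{\rm w}$. Put $\tau_{\rm w}=\operatorname{tr}(W_{\rm u}^{-1}W_{\rm w})$ and $\tau_{\rm d}=\operatorname{tr}(\Pi^{-1}D_{\rm des})$. There is a multi-sine with at most $m\lceil(n+1)/2\rceil$ sinusoids and energy*
$$\gamma\big(\sqrt{\tau_{\rm w}}+\sqrt{\tau_{\rm d}}\big)^2$$
*that achieves the goal for all large $T$.*

**Proof.** *Part I: design.* Put $\alpha=\sqrt{\tau_{\rm w}}/(\sqrt{\tau_{\rm w}}+\sqrt{\tau_{\rm d}})$ and
$$Q=\alpha^{-1}\operatorname{diag}(W_{\rm w},0)+(1-\alpha)^{-1}D_{\rm des}.$$
Write $V_i=V(\zeta_i)$. For the moment, allow several lines at the same node. Choose their amplitudes so that
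$$\sum_{l:\,z_l=\zeta_i}\bar u_l\bar u_l^{\mathsf H}=\gamma\nu_iV_i^{\mathsf H}\Pi^{-1}Q\Pi^{-1}V_i.\tag{12}$$
At most $m$ lines per node are needed. We take conjugate amplitudes at conjugate nodes and real amplitudes at a real node. By Lemma 10, the energy is $\gamma\operatorname{tr}(\Pi^{-1}Q)$, which is the stated value.

*Part II: verification.* Suppose that $v$ and $(\bar w_l)$ violate (11), and normalize $v^\top Qv=1$. Put
$$y_l=v^\top\big(V(z_l)\bar u_l+Y(z_l)\bar w_l\big),\qquad q(z)=\frac{\|v^\top Y(z)\|^2}{\alpha}+\frac{v^\top D_{\rm des}v}{1-\alpha}.$$
We have $|v^\top V(z_l)\bar u_l|\le\|v^\top Y(z_l)\|\|\bar w_l\|+|y_l|$. The Cauchy–Schwarz inequality therefore gives
$$\sum_l\frac{|v^\top V(z_l)\bar u_l|^2}{q(z_l)}\le\sum_l\Big(\alpha\|\bar w_l\|^2+\frac{(1-\alpha)|y_l|^2}{v^\top D_{\rm des}v}\Big)\le\gamma_{\rm w}.\tag{13}$$
Let $s_i=v^\top V_iV_i^{\mathsf H}\Pi^{-1}Qv$. Lemma 10 gives $\sum_i\nu_is_i=1$ and $\sum_i\nu_iq(\zeta_i)=1$. By (12) and $Q\succeq Qvv^\top Q$, the left side of (13) is at least
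$$\gamma\sum_i\frac{\nu_i|s_i|^2}{q(\zeta_i)}\ge\gamma\,\frac{|\sum_i\nu_is_i|^2}{\sum_i\nu_iq(\zeta_i)}=\gamma.$$
This contradicts $\gamma>\gamma_{\rm w}$, so (11) holds.

*Part III: distinct frequencies.* If $m>1$, replace each line at a real node by two lines with amplitude $\bar u_l/\sqrt2$. This preserves (12), and hence (11). By compactness, (11) also survives small changes of the $z_l$. We can therefore separate all lines into distinct conjugate pairs, without exceeding the stated number of sinusoids. Lemma 9 now applies. $\square$

For one input, (12) gives real cosine amplitudes directly, and no optimization problem has to be solved.

### 4.5 The value of feedback

**Theorem 12.** *(i) If $A$ is Schur stable, then*
$$\gamma_{\rm w}\lambda_{\max}(W_{\rm u}^{-1}W_{\rm w})=E_{\rm fb}\le E_{\rm ol}\le\gamma_{\rm w}\operatorname{tr}(W_{\rm u}^{-1}W_{\rm w})\le nE_{\rm fb}.$$
*If, in addition, $A$ is diagonal and $B=I_n$, then $E_{\rm ol}=nE_{\rm fb}$.*

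*(ii) For $A=\operatorname{diag}(2I_2,(2+h)I_2)$ and $B=[I_2\ I_2]^\top$ with $h>0$, we have $E_{\rm fb}=\gamma_{\rm w}$ and $E_{\rm ol}\ge\gamma_{\rm w}/h^2$.*

**Proof.** (i) The chain follows from Theorem 6 and from Theorem 11 with $D_{\rm des}\to0$ and $\gamma\to\gamma_{\rm w}$. If $B=I_n$, then $W_{\rm u}=W_{\rm w}$, so $E_{\rm fb}=\gamma_{\rm w}$. An open-loop input with energy at most $n\gamma_{\rm w}$ has a channel with energy at most $\gamma_{\rm w}$. For diagonal $A$, cancelling this channel keeps one state coordinate at zero.

(ii) All eigenvalues are real and exceed one, and every unit eigenvector has $\|B^\top\xi\|=1$. Thus the pair is controllable and $\kappa=1$.

Write $x=(x',x'')$ and $w=(w',w'')$ in blocks of size two. Given an open-loop input, choose a unit vector $e$ orthogonal to $\sum_{k<T}2^{-k}u_k$, and set $w'=0$. Then
$$y_k:=e^\top x_k'=-\sum_{i=k}^{T-1}2^{k-1-i}e^\top u_i.$$
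Young's convolution inequality gives $\sum_ky_k^2\le\sum_k\|u_k\|^2$. The disturbance $w_k''=-hy_ke$ keeps $e^\top x_k''=y_k$, which is (5) with $v=(e,-e)$. Its energy is at most $h^2\sum_k\|u_k\|^2$. $\square$

### 4.6 The number of sinusoids

In stochastic experiment design, the spectrum enters only through an information matrix that is affine in it. By Carathéodory's theorem, a number of sinusoids depending only on the model dimensions is then optimal [2,3]. This conclusion fails for energy-bounded disturbances.

**Theorem 13.** *Let $n\ge3$, $r=\lfloor(n-1)/2\rfloor$ and $\varepsilon>0$. There is a Schur stable, controllable, single-input system of order $n$ such that*
$$E_\infty\le(1+\varepsilon)\gamma_{\rm w},\qquad E_L\ge\frac{L}{L-r}\,\gamma_{\rm w}\quad\text{for all }L>r.$$

The proof is in Appendix E. The disturbance can ignore the $r$ strongest sinusoids, since they do not span the state space, and cancel only the rest.

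For any given $L>r$, choosing $\varepsilon<r/(L-r)$ gives $E_L>E_\infty$. Theorems 11–13 also bound the loss from using only $L=\lceil(n+1)/2\rceil$ sinusoids. Over stable single-input systems of order $n\ge3$, the supremum of $E_L/E_\infty$ lies between $n/4$ and $n$.

### 4.7 Discussion

*Summary:* The floor depends neither on the target ellipsoid nor on a convex relaxation. It bounds from below the energy of every design that achieves the goal of [1]. In particular, the minimal energy cannot be proportional to $\|D_{\rm des}\|$.

*Limitations:* The upper bounds need an accurate design model and may need long experiments. The accuracy guaranteed by Algorithm 1 can be very coarse, and an unstable system may reach large states. The floor does not apply to estimates that also use a bounded prior set. We do not determine $E_{\rm ol}$ exactly in general.

*Related works:* The closest quantitative results are [7] and [9]. The sufficient condition in [7, Lemma 20], for pointwise bounded noise, already separates an accuracy-independent term from an accuracy-dependent one. Peregudin and Dinh [9] compare experiments with a causal designer who knows the plant. Under spectral assumptions, they show that this designer's noise tolerance is comparable to the smallest singular value of the controllability matrix. For particular families, they also use linear disturbances that imitate an uncontrollable system. Their goal and signal norms differ from ours. In the energy setting, Theorem 6 gives the exact constant without spectral assumptions.

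For stable systems, the two Gramians have been used to compare inputs with disturbances, through a trace in [10] and through a generalized eigenvalue in [11]. Those indices measure the effort of restoring the state at a terminal time. Here we show that the same eigenvalue is the exact price of causally holding the state in a hyperplane at all times, against every input.

Proposition 4 rests on Douglas's factorization argument [12]. Making a Lyapunov solution singular at an extremal eigenvalue is familiar from Nevanlinna–Pick interpolation and Hankel-norm approximation [13]. Aiming at a direction that annihilates the past data is the idea of van Waarde's noise-free online design [14]. The description of the data by spectral lines follows [1].

*Consequence for dual control:* Under (5), the trace of $A+\eta v^\top+BK$ is unbounded in $\eta$. No gain $K$ then stabilizes all non-falsified systems, as in the noise-free case [15]. Hence $\gamma_{\rm w}/\kappa^2$ is also a lower bound on the energy needed to guarantee a stabilizing gain certified by $\mathbf\Theta_T$ alone.

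## 5 Examples

*A chain:* Let $A=gJ$ and $B=e_1$ with $g>0$. Both Gramians are diagonal, with $i$th entries $g^{2(i-1)}$ and $1+g^2+\dots+g^{2(i-1)}$. Hence
$$E_{\rm fb}=\gamma_{\rm w}\big(1+g^{-2}+\dots+g^{-2(n-1)}\big).$$
For $g=1$, the disturbance (9) removes the fraction $1/n$ of each input sample at each of the $n$ stages. As $g$ grows from $1$ to $\infty$, the floor falls from $n\gamma_{\rm w}$ to $\gamma_{\rm w}$. The smallest singular value of the controllability matrix equals one throughout.

*Stable and unstable modes:* Let $A=\operatorname{diag}(a_1,\dots,a_n)$ with distinct $a_i$, and let $B$ be the vector of ones. If all $|a_i|\ge1$, then $E_{\rm fb}=\gamma_{\rm w}$, however large $n$ is and however close the $a_i$ are.

If instead all $|a_i|\le\rho<1$, use in (6) a unit vector orthogonal to $B,\dots,A^{n-2}B$. This gives
$$E_{\rm fb}\ge\gamma_{\rm w}\,\frac{1-\rho^2}{n\,\rho^{2(n-1)}}.$$
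The stable modes thus act jointly and make the floor exponential in $n$, whereas the unstable modes act one at a time.

## 6 Conclusion

We determined the infimal input energy with which a model-based feedback experiment can guarantee a bounded set of non-falsified parameters, for every controllable system started at rest. Open-loop experiments cost at most $n$ times as much for stable systems and can cost arbitrarily more for unstable ones. Two questions remain open: the exact open-loop floor, and whether $O(n/\varepsilon)$ sinusoids always come within a factor $1+\varepsilon$ of the best multi-sine for stable single-input systems.

## References

[1] J. Venkatasubramanian, J. Köhler, M. Cannon, F. Allgöwer. Robust targeted exploration for systems with non-stochastic disturbances. arXiv:2412.20426, 2024.

[2] R. K. Mehra. Optimal input signals for parameter estimation in dynamic systems: survey and new results. *IEEE Trans. Automatic Control*, 19, 1974.

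[3] G. C. Goodwin, R. L. Payne. *Dynamic System Identification: Experiment Design and Data Analysis*. Academic Press, 1977.

[4] E. Fogel. System identification via membership set constraints with energy constrained noise. *IEEE Trans. Automatic Control*, 24, 1979.

[5] J. Coulson, H. J. van Waarde, J. Lygeros, F. Dörfler. A quantitative notion of persistency of excitation and the robust fundamental lemma. *IEEE Control Systems Letters*, 7, 2023.

[6] J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. Dörfler, F. Allgöwer. A quantitative and constructive proof of Willems' fundamental lemma and its implications. *American Control Conference*, 2023.

[7] A. Shakouri, H. J. van Waarde, M. K. Camlibel. Experiment design for set-membership identification: from prior knowledge to universal inputs. arXiv:2607.00844, 2026.

[8] Y. Wang, J. Lu, D. W. C. Ho. Beyond full row rank: online input design for data-driven control. arXiv:2612.03118, 2026.

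[9] A. Peregudin, N. T. Dinh. Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187, 2026.

[10] O. Kang, Y. Park, Y. S. Park, M. Suh. New measure representing degree of controllability for disturbance rejection. *J. Guidance, Control, and Dynamics*, 32, 2009.

[11] J. Börner, F. Steinke. Measuring LTI system resilience against adversarial disturbances based on efficient generalized eigenvalue computations. arXiv:2108.05588, 2021.

[12] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17, 1966.

[13] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 39, 1984.

[14] H. J. van Waarde. Beyond persistent excitation: online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6, 2022.

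[15] H. J. van Waarde, J. Eising, H. L. Trentelman, M. K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. *IEEE Trans. Automatic Control*, 65, 2020.

[16] A. Bultheel, P. González-Vera, E. Hendriksen, O. Njåstad. *Orthogonal Rational Functions*. Cambridge University Press, 1999.

## A Proof of Lemma 3

We must solve $A_SZA_S^\top-Z=S^\top\Sigma_\kappa S$.

If $\kappa=\kappa_{\rm s}$, let $S$ span $\mathcal S$ and take $Z=W_{\rm u}-\kappa^2W_{\rm w}$. This matrix solves the equation, and it is positive semidefinite and singular by (6). If $\kappa=\kappa(\lambda,\xi)$ with real $\lambda$, take $S=\xi$ and $Z=0$.

It remains to treat $\kappa=\kappa(\lambda,\xi)$ with non-real $\lambda$. For a real symmetric matrix $P$ and a complex vector $\zeta$,
$$(\operatorname{Re}\zeta)^\top P(\operatorname{Re}\zeta)=\tfrac12\big(\zeta^{\mathsf H}P\zeta+\operatorname{Re}(\zeta^\top P\zeta)\big).\tag{14}$$
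Let $S$ span the plane generated by $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Put $\tilde\xi=S^\top\xi$, so that $A_S^\top\tilde\xi=\lambda\tilde\xi$.

Every vector in $\mathbb R^2$ is $\operatorname{Re}(\beta\tilde\xi)$ for a unique $\beta\in\mathbb C$. By (14), the map
$$Z\mapsto(a,b)=(\tilde\xi^{\mathsf H}Z\tilde\xi,\ \tilde\xi^\top Z\tilde\xi)$$
is therefore a bijection from the real symmetric $2\times2$ matrices onto $\mathbb R\times\mathbb C$. Moreover, $Z$ is positive semidefinite and singular exactly when $a=|b|$. In these coordinates, the equation reads
$$(|\lambda|^2-1)a=\xi^{\mathsf H}\Sigma_\kappa\xi,\qquad(\lambda^2-1)b=\xi^\top\Sigma_\kappa\xi.$$
Define $b$ by the second equation and set $a=|b|$. The first equation is then (7). $\square$

## B Proof of Lemma 5

**Part I: the identity.** Write $v=(v_{\rm x},v_{\rm u})$. Given $a\in\mathbb R^N$, define
$$p_{N-1}=0,\qquad p_{k-1}=A^\top p_k+a_kv_{\rm x},\qquad g_k=B^\top p_k+a_kv_{\rm u}\tag{15}$$
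for $k=N-1,\dots,0$. By (1),
$$a_kv^\top\phi_{t+k}=p_{k-1}^\top x_{t+k}-p_k^\top x_{t+k+1}+g_k^\top u_{t+k}+p_k^\top w_{t+k}.$$
Summing gives (10) with $f=p_{-1}$, $g=(g_0,\dots,g_{N-1})$ and $p=(p_0,\dots,p_{N-1})$.

**Part II: a fixed direction.** We show that for each $v\ne0$, some $N$ and $a$ give $\|g\|>c\|p\|$.

If $v_{\rm u}\ne0$, take $N=1$ and $a_0=1$, so that $p=0$ and $g=v_{\rm u}$. If $v_{\rm u}=0$, the required inequality is
$$\sum_{k=0}^{N-1}p_k^\top\Sigma_cp_k<0.\tag{16}$$
For $v_{\rm x}\in\mathcal S$, take $a=(0,\dots,0,1)$. Then $p_{N-2-i}=(A^\top)^iv_{\rm x}$. Since $c<\kappa_{\rm s}$, (6) gives (16) for large $N$.

Now let $v_{\rm x}\notin\mathcal S$. The restriction of $A^\top$ to $\mathcal K=\operatorname{span}\{(A^\top)^iv_{\rm x}:i<n\}$ is not Schur stable. Hence there is $(\lambda,\xi)\in\mathcal E$ with $\operatorname{Re}\xi,\operatorname{Im}\xi\in\mathcal K$.

The first $n$ steps of the recursion (15) can reach any $q\in\mathcal K$, with coefficients linear in $q$. For $\|q\|\le1$, these steps contribute a uniformly bounded amount to (16). Set the remaining coefficients to zero. For any $\ell$, we can then choose $N$ so that the rest of the sum is
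$$\sigma_\ell=\sum_{i=0}^{\ell-1}q^\top A^i\Sigma_c(A^\top)^iq.$$
It suffices to make $\sigma_\ell\to-\infty$. Put $\Lambda_\ell=\sum_{i<\ell}|\lambda|^{2i}$, which tends to infinity.

If $\lambda$ is real, take $q=\xi$. Then $\sigma_\ell=\Lambda_\ell(c^2-\|B^\top\xi\|^2)\to-\infty$.

Otherwise take $q=\operatorname{Re}(\beta\xi)$ with $|\beta|=1$. By (14), a suitable choice of $\beta$ for each $\ell$ gives
$$2\sigma_\ell=\Lambda_\ell\,\xi^{\mathsf H}\Sigma_c\xi-\frac{|\lambda^{2\ell}-1|}{|\lambda^2-1|}\,|\xi^\top\Sigma_c\xi|.$$
Thus $2\sigma_\ell/\Lambda_\ell$ tends to the left side of (7), both for $|\lambda|=1$ and for $|\lambda|>1$. This limit is negative because $c<\kappa(\lambda,\xi)$.

**Part III: uniformity.** For fixed $a$, the vectors $g$ and $p$ are linear in $v$. Each unit vector $v$ therefore has a neighbourhood on which the same $a$ gives $\|g\|>c\|p\|$, with $\|g\|$ bounded away from zero. Finitely many such neighbourhoods cover the unit sphere.

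Pad the corresponding vectors $a$ with trailing zeros to a common length. This only appends zeros to $g$ and $p$. Dividing $a$ by $\|g\|$ gives the stated bounds. $\square$

## C Proof of Lemma 9

For a sequence $s$, put $\hat s_l=T^{-1/2}\sum_{k<T}s_kz_l^{-k}$. Since the $z_l$ are distinct, the vectors $T^{-1/2}(z_l^k)_{k<T}$ have Gram matrix $I+O(1/T)$. Consequently,
$$\hat u_l=\bar u_l+O(1/T),\qquad\sum_l\|\hat s_l\|^2\le(1+O(1/T))\sum_k\|s_k\|^2.$$
In particular, $\hat w_l=\bar w_l+O(1/T)$ for some $\bar w_l$ with $\sum_l\|\bar w_l\|^2\le\gamma_{\rm w}$. From (1),
$$(z_lI-A)\hat x_l=B\hat u_l+\hat w_l-T^{-1/2}z_l^{1-T}x_T.$$
By stability and the energy bounds, $x_T$ is bounded uniformly in $T$ and $w$. Hence
$$\hat\phi_l=V(z_l)\bar u_l+Y(z_l)\bar w_l+O(T^{-1/2}).$$
By compactness, (11) holds with a margin $\mu>0$ for all unit vectors $v$. Therefore, uniformly in $v$ and $w$,
$$(1+O(1/T))\|v^\top\Phi\|^2\ge\sum_l|v^\top\hat\phi_l|^2\ge\gamma_{\rm w}v^\top D_{\rm des}v+\mu-O(T^{-1/2}).$$
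This gives (4) for large $T$. $\square$

## D Proof of Lemma 10

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. The function $b(s)=s\chi(s)/(s^n\chi(1/s))$ is a real Blaschke product of degree $n+1$. On the unit circle,
$$\frac{zb'(z)}{b(z)}=1+\sum_k\frac{1-|\lambda_k|^2}{|z-\lambda_k|^2}>0.$$
Hence $b=-1$ at $n+1$ distinct points of the circle, and these are the roots of $\psi$. They are closed under conjugation and exclude $1$, since $b(1)=1$. This gives the number of sinusoids.

Partial fractions give
$$\frac{\chi(s)}{\psi(s)}=\frac{b(s)}{s(1+b(s))}=\sum_i\frac{\nu_i}{s-\zeta_i},\qquad\nu_i=\frac{b(\zeta_i)}{\zeta_ib'(\zeta_i)}>0.$$
Both $\chi$ and $\psi$ are monic, so $\sum_i\nu_i=1$. Substituting $s=A$ and using $\chi(A)=0$ gives $\sum_i\nu_iR(\zeta_i)=0$.

If $W=AWA^\top+P$ and $|z|=1$, direct expansion shows that
$$R(z)PR(z)^{\mathsf H}=W+R(z)AW+WA^\top R(z)^{\mathsf H}.$$
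Thus $\sum_i\nu_iR(\zeta_i)PR(\zeta_i)^{\mathsf H}=W$. Taking $P=BB^\top$ and $P=I$ gives the upper-left blocks of the two identities. The remaining blocks follow from $\sum_i\nu_iR(\zeta_i)=0$ and $\sum_i\nu_i=1$. $\square$

## E Proof of Theorem 13

**Part I: few sinusoids.** We prove the lower bound for every Schur stable system with $\|B\|=1$. Consider a multi-sine with energy $E$ and at most $L$ sinusoids. Write $u=u'+u''$, where $u'$ consists of the $r$ sinusoids with the largest energies, or of all sinusoids if there are fewer. The energy of $u''$ is at most $(1-r/L)E$.

Summing over the lines of $u'$, put
$$x_k'=T^{-1/2}\sum_lR(z_l)B\bar u_lz_l^k.$$
This sequence satisfies $x'_{k+1}=Ax_k'+Bu_k'$ and lies in a real subspace of dimension at most $2r<n$. The disturbance
$$w_0=Ax_0'-Bu_0'',\qquad w_k=-Bu_k''\quad(k\ge1)$$
gives $x_k=x_k'$ for $k\ge1$, and hence (5). Its energy is at most $(1-r/L)E+o(1)$ as $T\to\infty$. Achieving the goal for all large $T$ therefore requires $(1-r/L)E\ge\gamma_{\rm w}$.

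**Part II: many sinusoids.** Fix $N>n$ with $(2N+1)/(2N-n)\le1+\varepsilon$. By scaling, assume $\gamma_{\rm w}=2N-n$. For $0<h<1/N$, let $A_h=(1-h)I+J$. This matrix is Schur stable, with characteristic polynomial $\chi(s)=(s-1+h)^n$, and $(A_h,e_1)$ is controllable.

Use amplitude one at $z_0=-1$ and at the $2N$ slow lines $z_l=e^{\mathrm jhl}$, $l=\pm1,\dots,\pm N$. The energy is $2N+1$.

We first let the disturbance act only through $e_1$. We claim that, for small $h$ and whenever $\sum_l|d_l|^2\le2N-n$, no real $v\ne0$ annihilates all the vectors
$$\begin{bmatrix}(z_lI-A_h)^{-1}e_1(1+d_l)\\1\end{bmatrix}.\tag{17}$$

Suppose that $v=(v_{\rm x},v_{\rm u})$ does. Write $v_{\rm x}^\top(sI-A_h)^{-1}e_1=\varphi(s)/\chi(s)$ with $\deg\varphi<n$. Then
$$\varphi(z_l)(1+d_l)+v_{\rm u}\chi(z_l)=0\quad\text{for all }l.\tag{18}$$
If $\varphi=0$, controllability and (18) give $v=0$. We may thus normalize $\max_{|s|=1}|\varphi(s)|=1$. Since $|\chi(-1)|\ge1$, the line $z_0$ gives $|v_{\rm u}|\le1+\sqrt{2N}$.

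The slow lines are at least $h/2$ apart. By Lagrange interpolation, any $n$ of them include one with
$$|\varphi(z_l)|\ge(h/4)^{n-1}/n.$$
This bound therefore holds on at least $2N-n+1$ slow lines. On these lines $|\chi(z_l)|\le((N+1)h)^n$, so (18) gives $|1+d_l|\le C'h$, where $C'$ depends only on $n$ and $N$. For small $h$, it follows that
$$\sum_l|d_l|^2\ge(2N-n+1)(1-C'h)^2>2N-n.$$
This contradiction proves the claim.

**Part III: the full disturbance.** Fix such an $h$. Let $\Gamma=\operatorname{diag}(1,\beta,\dots,\beta)$, $A=\Gamma A_h\Gamma^{-1}$ and $B=e_1$. In the coordinates $\Gamma^{-1}x$, the system is $(A_h,e_1)$ with disturbance $\Gamma^{-1}w$.

In these coordinates, as $\beta\to\infty$, the vectors in (11) converge to those in (17) with $d_l=e_1^\top\bar w_l$. The convergence is uniform on the ball $\sum_l\|\bar w_l\|^2\le\gamma_{\rm w}$. By the claim and compactness, for a large fixed $\beta$ the left side of (11) has a positive minimum over this ball and over unit vectors $v$.

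Thus (11) holds when $D_{\rm des}$ is a small multiple of the identity. Lemma 9 gives $E_\infty\le2N+1\le(1+\varepsilon)\gamma_{\rm w}$. Since $\|B\|=1$, Part I applies to the same system. $\square$
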